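\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\supp}{supp}
\newcommand{\comp}{\mathrm{ComP}}
\newcommand{\defier}{\mathrm{DeF}}
\newcommand{\alwayst}{\mathrm{At}}
\newcommand{\nevert}{\mathrm{Nt}}
\newcommand{\cat}{\mathrm{Cat}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rn}{\mathbb{R}}

\title{Effect Identification in the Multi-Score Regression Discontinuity Design\\ from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-score regression discontinuity design (RDD) assigns treatment through a Boolean combination of thresholds. Schwarz, Schacht, Klaassen, Oberpriller and Spindler (2025) express the complier effect in such a design through the jump of the mean outcome at the cutoff and a correction for defiers. We give a shorter proof under the same assumptions. One substitution in the definition of the unit categories shows that the regression function equals $u+Tv$, where $T$ is the assignment rule and $u,v$ are continuous at the cutoff. The jump is therefore $v(0)$, and this is the theorem. The same identity gives their second theorem, on discarding nevertakers and alwaystakers, with defiers allowed.
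\end{abstract}

\noindent\textbf{Keywords:} Regression Discontinuity, Multi-Score RDD, Complier Effect, Defiers, Identification

\section{Introduction}
Decisions in industry and public administration often depend on several measurements at once. A production lot, for instance, may be reworked only when two quality scores both exceed their thresholds, and an operator may overrule that recommendation. RDD evaluates such rules by comparing units on either side of a threshold. When some units do not follow the rule, one has to determine whose treatment effect the comparison measures.

\citet{schwarz2025} answer this question for arbitrary Boolean cutoff rules. Their main result (Theorem~1 there) says that the jump in the mean outcome is the complier effect times the complier share, minus the defier effect times the defier share. Their Theorem~2 says that suitable groups of nevertakers and alwaystakers can be discarded. They derive the first result by splitting the regression function over the unit categories and following each category to the cutoff from both directions.

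This paper proves both results from one identity for the observed outcome. The identity is exact at every value of the score, so no category has to be followed to the cutoff separately. We invoke no earlier identification result and none of the lemmas or propositions of \citet{schwarz2025}.

Section~2 credits the ideas on which the argument rests. Section~3 contains the definitions and both proofs. Section~4 concludes by comparing them with the earlier derivation.

\section{Related Literature}
Complier effects originate with \citet{imbens1994}. \citet{angrist1996} wrote the unit-level effect of a binary instrument as the product of its effect on treatment and the treatment effect, and averaged this product to a complier term minus a defier term. Our variable $V$ below is their product.

\citet{hahn2001} brought complier effects to RDD. We borrow from them the device of writing the outcome as a baseline plus an indicator times an effect. Their local independence condition was relaxed by \citet{dong2018}, who uses smoothness instead, and by \citet{choi2018}. Reading a fuzzy design as a sharp design for the effect of assignment is standard \citep{cattaneo2023}. Recent single-score work defines compliance through limits of the potential treatment at the cutoff \citep{caetano2026,schindl2026}.

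Designs with several scores were studied by \citet{papay2011}, and compliers in two-score designs by \citet{choi2023}. The categories and theorems considered here are due to \citet{schwarz2025}, whose derivation is the only earlier proof we know for general Boolean rules. In their Section~3.4 they also note that assignment and treatment agree exactly for compliers, by the substitution that we use below.

The ingredients are thus known, and our contribution is the shorter route. First, we apply that substitution to all four categories before taking expectations, which makes the product formula available without any limit. Second, we obtain the subset theorem from the same equation.

\section{Identification in Multi-score RDD}

\subsection{Setup}
A unit has scores $X\in\Rn^K$ and potential outcomes $Y(0),Y(1)$; we omit the unit index. Assignment follows a \emph{cutoff rule}
\[
T(x\mid c)=g\bigl(\ind[x_1>c_1],\dots,\ind[x_K>c_K]\bigr),\qquad g:\{0,1\}^K\to\{0,1\}.
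\]
We write $T(x)=T(x\mid 0)$, so that $T(0\mid c)=T(-c)$. The implemented treatment is $D(X)$, for an arbitrary rule $D:\Rn^K\to\{0,1\}$. As in the original theorems, assignment has no direct effect: the observed outcome is $Y=Y(D(X))$.

Let $\supp(T)$ be the span of those basis vectors $e_k$ for which a change in the $k$-th coordinate alone can change $T$. Let $X^T$ be the orthogonal projection of $X$ onto $\supp(T)$, and let $X^{\perp T}=X-X^T$. Appendix~\ref{app} checks that this is the decomposition used by \citet{schwarz2025}.

For $x\in\supp(T)$, we write $\Pb_x$ and $\E_x$ for probability and expectation given $X^T=x$. These refer to one fixed version of the conditional law, with $\Pb_x(X^T=x)=1$. All sets of units are taken to be measurable. A hypothesis that conditions on a null event is void, and a term weighted by probability zero is zero.

\subsection{Unit Categorization}
\begin{definition}[\citealp{schwarz2025}]\label{def}
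A unit is a \emph{nevertaker} $(\nevert)$, an \emph{alwaystaker} $(\alwayst)$, a \emph{complier} $(\comp)$ or a \emph{defier} $(\defier)$ if the function $c\mapsto D(X^{\perp T}-c)$ on $\supp(T)$ equals, respectively,
\[
0,\qquad 1,\qquad T(0\mid c),\qquad 1-T(0\mid c).
\]
Any other unit is \emph{indecisive}.
\end{definition}

For a category $\cat$, we denote the share and the mean effect at the cutoff by
\[
p_{\cat}=\Pb_0(\cat),\qquad \tau_{\cat}=\E_0(Y(1)\mid\cat)-\E_0(Y(0)\mid\cat).
\]
The target is $\tau_{\comp}$. For it to be defined we need $p_{\comp}>0$, which is assumed throughout.

\subsection{Effect Identification}
The following are Assumptions 2--5 of \citet{schwarz2025}.

\begin{assumption}\label{a:share}
For each category, $\Pb_x(\cat)=p_{\cat}$ for $x$ near $0$.
\end{assumption}
\begin{assumption}\label{a:cont}
For each category and $d\in\{0,1\}$, the map $x\mapsto\E_x(Y(d)\mid\cat)$ is continuous near $0$.
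\end{assumption}
\begin{assumption}\label{a:ind}
No unit is indecisive.
\end{assumption}
\begin{assumption}\label{a:dir}
The directions $x^+,x^-\in\supp(T)$ satisfy $T(\lambda x^+)\to1$ and $T(\lambda x^-)\to0$ as $\lambda\downarrow0$.
\end{assumption}

\paragraph{Proof of the main theorem.}
The four functions in Definition~\ref{def} are distinct by Assumption~\ref{a:dir}. By Assumption~\ref{a:ind}, every unit therefore lies in exactly one of $\nevert,\alwayst,\comp,\defier$. Setting $c=-X^T$ shows that its treatment $D(X)$ is, respectively, $0$, $1$, $T(X^T)$ or $1-T(X^T)$. Hence
\begin{equation}\label{eq:unit}
Y=U+T(X^T)\,V,
\end{equation}
where
\[
U=(\ind_{\nevert}+\ind_{\comp})\,Y(0)+(\ind_{\alwayst}+\ind_{\defier})\,Y(1),
\qquad
V=(\ind_{\comp}-\ind_{\defier})\bigl(Y(1)-Y(0)\bigr).
\]
With $u(x)=\E_xU$ and $v(x)=\E_xV$, this gives, for $x$ near $0$,
\begin{equation}\label{eq:mean}
\E_xY=u(x)+T(x)\,v(x).
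\end{equation}
By Assumption~\ref{a:share}, $u$ and $v$ are signed sums of terms $p_{\cat}\,\E_x(Y(d)\mid\cat)$, so they are continuous at $0$ by Assumption~\ref{a:cont}. By Assumption~\ref{a:dir}, \eqref{eq:mean} tends to $u(0)+v(0)$ along $x^+$ and to $u(0)$ along $x^-$. The difference is
\[
v(0)=p_{\comp}\,\tau_{\comp}-p_{\defier}\,\tau_{\defier}.
\]
Solving for $\tau_{\comp}$ proves the following theorem. \hfill$\square$

\begin{theorem}[\citealp{schwarz2025}, Theorem 1]\label{thm:main}
Under Assumptions \ref{a:share}--\ref{a:dir}, both limits below exist and
\[
\tau_{\comp}=\frac{\lim_{\lambda\downarrow0}\E_{\lambda x^+}Y-\lim_{\lambda\downarrow0}\E_{\lambda x^-}Y}{p_{\comp}}-C,
\]
where
\[
C=\frac{p_{\defier}}{p_{\comp}}\Bigl(\E_0(Y(0)\mid\defier)-\E_0(Y(1)\mid\defier)\Bigr).
\]
\end{theorem}

We next discard a set $\Omega\subset\nevert\cup\alwayst$, under the conditions that the original subset theorem places on it.

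\begin{assumption}\label{a:sub}
Near $x=0$, the probabilities $\Pb_x(\Omega)$, $\Pb_x(\nevert\mid\Omega)$ and $\Pb_x(\alwayst\mid\Omega)$ are constant, and the means $\E_x(Y(0)\mid\Omega\cap\nevert)$ and $\E_x(Y(1)\mid\Omega\cap\alwayst)$ are continuous.
\end{assumption}

\paragraph{Proof of the subset theorem.}
Near $0$, the retained share $q=\Pb_x(\Omega^c)\ge p_{\comp}>0$ is constant, and
\[
w(x):=\E_x(\ind_\Omega Y)
=\Pb_x(\Omega\cap\nevert)\,\E_x(Y(0)\mid\Omega\cap\nevert)
+\Pb_x(\Omega\cap\alwayst)\,\E_x(Y(1)\mid\Omega\cap\alwayst)
\]
is continuous, both by Assumption~\ref{a:sub}. Subtracting $w$ from \eqref{eq:mean} gives
\[
q\,\E_x(Y\mid\Omega^c)=u(x)-w(x)+T(x)\,v(x).
\]
Discarding $\Omega$ thus turns the jump $v(0)$ into $v(0)/q$. Since $\Omega$ contains no compliers, it also turns the complier share into $p_{\comp}/q$. The ratio in Theorem~\ref{thm:main} is unchanged, which proves the following. \hfill$\square$

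\begin{theorem}\label{thm:sub}
Under Assumptions \ref{a:share}--\ref{a:sub},
\[
\tau_{\comp}=\frac{\lim_{\lambda\downarrow0}\E_{\lambda x^+}(Y\mid\Omega^c)-\lim_{\lambda\downarrow0}\E_{\lambda x^-}(Y\mid\Omega^c)}{\Pb_0(\comp\mid\Omega^c)}-C.
\]
\end{theorem}

Theorem~2 of \citet{schwarz2025} is the case $p_{\defier}=0$, in which $C=0$.

Assumptions \ref{a:share}, \ref{a:cont} and \ref{a:sub} served only to make $u$, $v$, $w$ and $\Pb_x(\Omega)$ finite near $0$ and continuous at $0$. Both theorems remain true if this is assumed in their place. The category shares may then vary with the score, as \citet{dong2018} allows in single-score designs. The next example shows where this matters.

\paragraph{Example (AND-rule with correlated scores).}
Let $T(x)=\ind[x_1>0]$ and $D(x)=\ind[x_1>0]\,\ind[x_2>0]$, so that $\comp=\{X_2>0\}$ and $\nevert=\{X_2\le0\}$. Let $X_2=X_1+\xi$, with $X_1,\xi$ independent and standard normal, and let $Y(d)=f_d(X)$ with $f_d$ bounded and continuous. The complier share is $\Phi(x_1)$, where $\Phi$ is the normal distribution function, so Assumption~\ref{a:share} fails. For $\Omega=\nevert$, however, $u$, $v$, $w$ and $\Pb_x(\Omega)$ are continuous by dominated convergence. Both formulas therefore hold, and $\tau_{\comp}$ equals the jump in the mean outcome among units with $X_2>0$.

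\section{Conclusion}
The derivation in \citet{schwarz2025} handles eight directional limits of the observed mean outcome, two for each category other than the indecisive one. Those for nevertakers and alwaystakers cancel. Those for compliers and defiers are converted to potential outcomes through four further limits of treatment probabilities. Their subset theorem then requires another mixture decomposition and a pair of limits within $\Omega$.

Identity~\eqref{eq:unit} replaces these steps. The only limits left are the two that appear in the statement of each theorem, and they are read off from continuous functions. No treatment probability is computed, and no limiting potential treatment has to be defined. Equation~\eqref{eq:mean} also explains both invariance properties. The directions are immaterial because $v(0)$ does not involve them, and nevertakers and alwaystakers can be discarded because $V$ vanishes on them.

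\appendix
\section{Proofs}\label{app}
\subsection{Agreement of the two decompositions}
This appendix only matches notation; the proofs in Section~3 do not use it. \citet{schwarz2025} decompose $X$ along $\supp(T)$ and
\[
N^T=\{z: T(z\mid c)=T(0\mid c)\text{ for all }c\}=\{z: T(y+z)=T(y)\text{ for all }y\}.
\]
We verify that $N^T=\supp(T)^\perp$, so that their decomposition is the orthogonal one.

If $z\perp\supp(T)$, adding the coordinates of $z$ to $y$ one at a time never changes $T$, so $z\in N^T$. Conversely, let $z\in N^T$ and $z_k\ne0$. For any $y\in\Rn^K$ and $t\in\Rn$, the points $y+nz$ and $y+te_k+nz$ have the same threshold indicators once the integer $n$ is large. Hence
\[
T(y)=T(y+nz)=T(y+te_k+nz)=T(y+te_k),
\]
and $e_k$ is not among the basis vectors spanning $\supp(T)$. Thus $z\perp\supp(T)$. \hfill$\square$

\end{document}
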